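# Sharpness of lifted odd-cycle relaxations for higher-order undirected graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multilinear polytope of a higher-order undirected graphical model with binary labels. Khajavirad and Wang proved that clique inequalities and lifted odd-cycle inequalities define this polytope when the model is a single lifted cycle of cliques. We determine all models, of any order, for which inequalities of these two types suffice. They are characterized by seven forbidden minors on at most five nodes, or equivalently by a clique-sum decomposition, and they can be recognized in polynomial time. For image restoration with $2\times2$ patches, these inequalities fall short already on $3\times4$ images. We introduce a larger family of inequalities that defines the multilinear polytope of every $3\times h$ image.

## 1 Introduction

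Computing a most likely labeling of a binary undirected graphical model (UGM) amounts to maximizing a polynomial whose monomials are supported on the cliques of the model. Linear programming (LP) methods replace each monomial by a variable and relax the resulting feasible set. A relaxation is *sharp* if it equals the convex hull of that set, so that it solves the inference problem for every choice of potentials. This paper asks when relaxations built from cycles are sharp.

**UGM hypergraphs.** Let $\mathcal C$ be a family of sets with finite union $V$, none contained in another. A *clique* is any subset of a member of $\mathcal C$, including the empty set. The *UGM hypergraph* $\mathcal G=(V,\mathcal E)$ has as edges the cliques with at least two nodes. All hypergraphs in this paper are of this form. The *multilinear polytope* of $\mathcal G$ is
$$
\mathrm{MP}(\mathcal G)=\mathrm{conv}\Big\{z\in\{0,1\}^{V\cup\mathcal E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in\mathcal E\Big\}.
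$$
We write $G$ for the graph on $V$ whose edges are the two-node cliques. Adjacency, paths and cycles refer to $G$. We do not require that pairwise adjacent nodes form a clique of $\mathcal G$, so parity-check models are included. In particular, a graph is regarded as a hypergraph whose cliques have at most two nodes.

**Lifted cycles of cliques.** Members $C_1,\dots,C_m$ of $\mathcal C$, with $m\ge3$ and indices modulo $m$, form a *lifted cycle of cliques* if $C_i\cap C_{i+1}=\{v_i,\bar v\}$ for distinct nodes $\bar v,v_1,\dots,v_m$, and nonconsecutive members meet only in $\bar v$. (The last condition is implicit in [12].) The main result of Khajavirad and Wang [12, Proposition 6] concerns the case where $\mathcal C$ consists of one such cycle. It states that $\mathrm{MP}(\mathcal G)$ is then defined by the clique inequalities and the odd-cycle inequalities of $v_1,\dots,v_m$, conditioned on the two values of $\bar v$. Imposing these inequalities on all short lifted cycles of a general model gives their *multi-clique relaxation*.

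**Literature review.** For graphs, the odd-cycle relaxation is sharp exactly in the series-parallel case, by the work of Barahona and Mahjoub [1] and Padberg [13]. For hypergraphs, Del Pia and Khajavirad [8] prove that the clique inequalities alone suffice if and only if $\mathcal C$ has the running intersection property; see also [17]. They also generalize the triangle inequalities. In [6], the authors describe the multilinear polytope of cycle hypergraphs. Further inequalities supported on cycles appear in [9, 16].

The same polytopes arise in statistics and in physics. In [5], the authors give facet descriptions for several families, including the boundary of a simplex. In [2], unimodular binary models are characterized by excluded minors. Conditioning is used as a facet-lifting operation in [4], and Pironio [14] studies Bell scenarios whose nontrivial facets are all liftings of the four-cycle inequality. To our knowledge, the hypergraphs for which lifted odd-cycle inequalities suffice have not been characterized before.

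**Our contributions.** We allow an odd-cycle inequality to be conditioned on any number of nodes, and we prove the following.

- The resulting relaxation is sharp if and only if $\mathcal G$ excludes seven minors. Equivalently, $\mathcal G$ is built by clique sums from liftings of series-parallel graphs and of the hollow tetrahedron (Theorem 2). This contains the result of [12] and the series-parallel theorem as special cases. That these hypergraphs are sharp follows by assembling known tools. The main work is to show that no others are.
- We characterize the sharpness of the multi-clique relaxation of [12] itself, for every bound on the cycle length (Theorem 3).
- We describe the multilinear polytope, in the original space, when the conditioning nodes change along the cycle (Theorem 4). This extends the description in [12] from $3\times3$ images to $3\times h$ images, where lifted odd-cycle inequalities no longer suffice.

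**Organization.** Section 2 defines the relaxations and characterizes their sharpness. Section 3 treats image restoration, and Section 4 treats decoding.

## 2 Linear programming relaxations

It is convenient to work with functions instead of inequalities. Write $x^p=\prod_{v\in p}x_v$. Let $\mathcal L(\mathcal G)$ be the space of functions on $\{0,1\}^V$ spanned by the monomials $x^p$ with $p$ a clique, and let $\mathcal L_+(\mathcal G)$ be the cone of its nonnegative members. For $f\in\mathcal L(\mathcal G)$, replacing each $x^p$ by $z_p$, with $z_\emptyset=1$, gives an affine function $\ell_f(z)$.

The valid inequalities of the full-dimensional polytope $\mathrm{MP}(\mathcal G)$ are exactly $\ell_f(z)\ge0$ with $f\in\mathcal L_+(\mathcal G)$. By Farkas' lemma, a finite subset of $\mathcal L_+(\mathcal G)$ containing the constant $1$ defines $\mathrm{MP}(\mathcal G)$ if and only if it generates this cone. We write $[\,\cdot\,]$ for the indicator of a condition. The *support* of a function is the set of binary points where it is nonzero.

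### 2.1 The clique relaxation

A *clique function* is a function $[x_S=s]$, where $S$ is a clique and $s\in\{0,1\}^S$. The corresponding *clique inequalities*, which go back to [15], define the clique relaxation of [12].

The *section* of $\mathcal G$ on $U\subseteq V$ consists of the cliques contained in $U$. We call $\mathcal G$ the *clique sum* of its sections on $V_1,V_2\subsetneq V$ if $V_1\cap V_2$ is a clique and every clique lies in $V_1$ or $V_2$. A hypergraph that is not a clique sum is *prime*. Equivalently, $G-Y$ is not disconnected for any clique $Y$. When $\mathcal G$ is built by repeated clique sums, we call the summands its *pieces*.

The next lemma is the functional form of the decomposition theorem of [7].

**Lemma 1.** *Let $f=f_1(x_{V_1})+f_2(x_{V_2})$ be nonnegative. There is a function $\mu$ of $x_{V_1\cap V_2}$ such that $f_1-\mu\ge0$ and $f_2+\mu\ge0$.*

*Proof.* Let $\mu$ be the minimum of $f_1$ over the variables in $V_1\setminus V_2$. ∎

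Hence, if $\mathcal G$ is the clique sum of $\mathcal G_1$ and $\mathcal G_2$, then $\mathcal L_+(\mathcal G)=\mathcal L_+(\mathcal G_1)+\mathcal L_+(\mathcal G_2)$.

### 2.2 The lifted odd-cycle relaxation

Let $K$ be a cycle, viewed as a set of edges with node set $V(K)$, and let $D\subseteq K$ have odd cardinality. Define
$$
c_{K,D}(x)=\frac12\Big(\sum_{\{u,v\}\in D}[x_u=x_v]+\sum_{\{u,v\}\in K\setminus D}[x_u\ne x_v]-1\Big).
$$
At every point, the edges that contribute to the two sums form an odd subset of $K$. Each odd subset arises from exactly two points of $\{0,1\}^{V(K)}$, and these are complementary. Thus $c_{K,D}\ge0$, and its support in $\{0,1\}^{V(K)}$ has $2^{|K|}-2|K|$ points. For $|K|=3$, the four functions $c_{K,D}$ are the indicators of the four pairs of complementary points. The linearizations of the functions $c_{K,D}$ are Padberg's odd-cycle inequalities.

A graph is *series-parallel* if it has no $K_4$ minor.

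**Theorem 1** ([13]; see also [1])**.** *If $H$ is a series-parallel graph, then $\mathcal L_+(H)$ is generated by the clique functions of $H$ and the functions $c_{K,D}$ of its cycles. If $H$ is a cycle $K$, then each $c_{K,D}$ defines a facet of $\mathrm{MP}(H)$.*

The *link* $\mathrm{lk}(S)$ of a clique $S$ is the hypergraph whose cliques are the sets $p\subseteq V\setminus S$ such that $p\cup S$ is a clique of $\mathcal G$. Its nodes are those that lie in such a set. For a cycle $K$ of $\mathrm{lk}(S)$, the *lifted odd-cycle function*
$$
g=[x_S=s]\,c_{K,D}(x) \tag{1}
$$
belongs to $\mathcal L_+(\mathcal G)$. We call $S$ its *hub*. The lifted odd-cycle inequalities of [12] have $|S|=1$.

Clique functions and the functions (1) are called *basic*. For a clique function $[x_S=s]$, we call $S$ the hub and set $K=\emptyset$. Every basic function $g$ has nonempty support and satisfies:

- **(B1)** $x_v$ is constant on the support of $g$ if and only if $v\in S$.
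- **(B2)** $g$ depends on $x_v$ if and only if $v\in S\cup V(K)$.

The *lifted odd-cycle relaxation* is
$$
\mathrm{MP}^{\rm oc}(\mathcal G)=\{z:\ell_g(z)\ge0\text{ for every basic }g\}.
$$
For each pair $(S,s)$, its inequalities can be separated by the shortest-path method of [1]. We call $\mathcal G$ *sharp* if $\mathrm{MP}^{\rm oc}(\mathcal G)=\mathrm{MP}(\mathcal G)$. Equivalently, the cone $\mathcal B(\mathcal G)$ generated by the basic functions equals $\mathcal L_+(\mathcal G)$. Theorem 1 gives a third property:

- **(B3)** If $H$ is a series-parallel subgraph of the graph of $\mathrm{lk}(S)$ and $h\in\mathcal L_+(H)$, then $[x_S=s]\,h\in\mathcal B(\mathcal G)$.

Let $\mathcal H$ be a hypergraph and $S$ a possibly empty set of new nodes. The *lifting* $S*\mathcal H$ has as cliques the unions of a subset of $S$ with a clique of $\mathcal H$. Let $\mathcal T_n$ be the hypergraph on $n$ nodes whose cliques are all proper subsets of its node set. We call $\mathcal T_4$ the *hollow tetrahedron*.

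**Proposition 1.** *Liftings of series-parallel graphs and of $\mathcal T_4$ are sharp. Clique sums of sharp hypergraphs are sharp.*

*Proof.* The second statement follows from Lemma 1. Every $f\in\mathcal L_+(S*\mathcal H)$ equals $\sum_s[x_S=s]f(s,\cdot)$, where $f(s,\cdot)\in\mathcal L_+(\mathcal H)$. The product of $[x_S=s]$ with a basic function of $\mathcal H$ is basic. By Theorem 1, it therefore remains to show that $\mathcal T_4$ is sharp; compare [5].

Let $f\in\mathcal L_+(\mathcal T_4)$. Its quartic coefficient vanishes, so its values have the same sum over the points of even parity and over those of odd parity. Hence $f$ is a conic combination of functions $[x=a]+[x=b]$ with $a$ even and $b$ odd. If $a$ and $b$ differ in one coordinate, this is a clique function. If they differ in three, it is a function (1) whose hub is the remaining node. ∎

### 2.3 Forbidden minors

A *minor* of $\mathcal G$ is obtained by a sequence of the following operations:

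- *deleting* a node $v$, that is, taking the section on $V\setminus\{v\}$;
- taking the link of a node;
- *contracting* an edge $\{u,v\}$ of $G$, that is, replacing $v$ by $u$ in every clique.

The first two operations define the minors of [2]. Related fixing and contraction operations are used in [8].

**Proposition 2.** *Every minor of a sharp hypergraph is sharp.*

*Proof.* Let $\mathcal G$ be sharp, let $\mathcal G'$ arise from it by one operation, and let $f\in\mathcal L_+(\mathcal G')$.

Suppose that $v$ is deleted. Write $f$ as a conic combination of basic functions of $\mathcal G$ and set $x_v=0$. A term with $v\notin V(K)$ becomes zero or a basic function of $\mathcal G'$. A term with $v\in V(K)$ becomes a member of $\mathcal B(\mathcal G')$, by (B3) applied to the path $K-v$.

Suppose that $\mathcal G'=\mathrm{lk}(\{v\})$. Write $x_vf\in\mathcal L_+(\mathcal G)$ as a positive combination of basic functions. Each term vanishes whenever $x_v=0$, so by (B1) it has $v\in S$ and $s_v=1$. Setting $x_v=1$ turns it into a basic function of $\mathcal G'$.

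Suppose that $\{u,v\}$ is contracted. Choose a preimage of each monomial of $f$ to obtain $\tilde f\in\mathcal L(\mathcal G)$ that agrees with $f$ when $x_v=x_u$. Adding a large multiple of $[x_u\ne x_v]$ makes $\tilde f$ nonnegative. Write $\tilde f$ as a conic combination of basic functions and substitute $x_v=x_u$. There are three cases for a term.

- If $u,v\in V(K)$, apply (B3) to the graph obtained from $K$ by identifying $u$ and $v$. Its blocks are edges or cycles, so it is series-parallel.
- If one of $u,v$ lies in $S$ and the other in $V(K)$, the latter variable can be replaced by a constant. Then (B3) applies to a path.
- Otherwise the term becomes zero or basic.

In every case $f\in\mathcal B(\mathcal G')$. ∎

The following table lists seven hypergraphs, which we call *forbidden*. We abbreviate $\{1,2,3\}$ by $123$.

| Hypergraph | Maximal cliques |
|---|---|
| $F_1$ | $12,\ 13,\ 14,\ 23,\ 24,\ 34$ |
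| $F_2$ | $123,\ 14,\ 24,\ 34$ |
| $F_3$ | $123,\ 124,\ 34$ |
| $F_4$ | $124,\ 134,\ 234,\ 125,\ 135,\ 235$ |
| $F_5$ | $124,\ 134,\ 234,\ 125,\ 135,\ 235,\ 245,\ 345$ |
| $F_6$ | $124,\ 134,\ 125,\ 135,\ 2345$ |
| $F_7=\mathcal T_5$ | $1234,\ 1235,\ 1245,\ 1345,\ 2345$ |

Up to isomorphism, $F_1,F_2,F_3$ are all the hypergraphs on four pairwise adjacent nodes in which at most two triples are cliques.

**Proposition 3.** *No forbidden hypergraph is sharp.*

*Proof.* If $f\in\mathcal B(\mathcal G)$, then the support of $f$ is a union of supports of basic functions. In each case we exhibit $f\in\mathcal L_+(\mathcal G)$ for which this fails.

*The hypergraphs $F_1,F_2,F_3$.* Let $\sigma=x_1+x_2+x_3+x_4$ and $f=(\sigma-1)(\sigma-2)$. The support of $f$ consists of the origin and the five points with $\sigma\ge3$. Suppose that the support of a basic function $g$ lies in this set and contains the origin. Then $g$ depends on every variable, so $S\cup V(K)=V$. If $K=\emptyset$, then $V$ is a clique. If $|K|=3$, then three triples are cliques. If $|K|=4$, then the support of $g$ has eight points. All three are impossible.

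*The hypergraphs $F_4,F_5,F_6$.* Let
$$
f=(1-x_3)[x_1=x_2=x_4]+x_3[x_1=x_2=x_5].
$$
Both indicators are quadratic, and the monomial $x_1x_2x_3$ cancels. Hence $f$ lies in $\mathcal L_+(F_4)$, and so also in $\mathcal L_+(F_5)$ and $\mathcal L_+(F_6)$. Its support has eight points and no constant coordinate.

Suppose that this support contains that of a basic function $g$. If $|K|\ge4$, then the support of $g$ has more than eight points, or it has eight points and a constant coordinate. Thus $|K|\in\{0,3\}$.

Since $x_1=x_2$ on the support of $g$, nodes $1$ and $2$ both lie in $S$ or both lie in $V(K)$. In either case $S\cup\{1,2\}$ is a clique, so $3\notin S$. By (B1), the support of $g$ has a point with $x_3=0$ and a point with $x_3=1$. Flipping $x_4$ in the first point, or $x_5$ in the second, leaves the support of $f$. Hence $\{1,4,5\}\subseteq S\cup V(K)$. Moreover $V(K)\ne\{1,4,5\}$, because $1\in V(K)$ implies $2\in V(K)$. It follows that $145$ is a clique, which is false in all three hypergraphs.

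*The hypergraph $F_7$.* Let $f=\prod_{i=1}^5x_i+\prod_{i=1}^5(1-x_i)$, which has degree four. A basic function supported within the two points of its support has $S\cup V(K)=V$. Since $V$ is not a clique, $K\neq\emptyset$. By (B1), the function is then nonzero at both points and has $S=\emptyset$. Thus $|K|=5$ and its support has $22$ points, a contradiction. ∎

### 2.4 Sharpness of the lifted odd-cycle relaxation

We now determine the structure of hypergraphs with no forbidden minor. A cycle $K$ is a *hole* if its edges are the only cliques in $V(K)$ with at least two nodes. Thus a hole is either a chordless cycle of length at least four, or a triangle that is not a clique. A node $w\notin V(K)$ is a *center* of $K$ if $e\cup\{w\}$ is a clique for every $e\in K$.

**Lemma 2.** *Let $\mathcal G$ have no forbidden minor and let $K$ be a hole. If $W\subseteq V\setminus V(K)$ is connected and has at least three neighbors on $K$, then $W$ contains a center of $K$.*

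*Proof.* We may assume that $W$ is minimal with these properties. Fix $e\in K$. Split the path $K\setminus\{e\}$ into three node-disjoint subpaths that cover $V(K)$, each containing a neighbor of $W$. Delete all nodes outside $V(K)\cup W$, and contract $W$ and each subpath to a single node.

The four resulting nodes are pairwise adjacent, and the three that come from $K$ do not form a clique. Since $F_1,F_2,F_3$ are excluded, the other three triples are cliques. The only edge between the first and the last subpath is $e$. Hence $e\cup\{w_e\}$ is a clique of $\mathcal G$ for some $w_e\in W$.

Suppose that the nodes $w_e$, $e\in K$, are distinct. Remove a leaf of a spanning tree of $G[W]$. The remaining set is connected and contains at least two of these nodes, so it has at least three neighbors on $K$. This contradicts minimality. Hence two of the $w_e$ coincide, and that node has at least three neighbors on $K$. By minimality it is the only node of $W$, so it is a center. ∎

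**Lemma 3.** *Let $\mathcal G$ have no forbidden minor and let $S$ be the set of centers of a hole $K$. Then $S\cup e$ is a clique for every $e\in K$.*

*Proof.* Otherwise, choose a minimal $A\subseteq S$ such that $A\cup e$ is not a clique for some $e\in K$. Then $|A|\ge2$. Name two nodes of $A$ as $4$ and $5$, and write $e=\{1,2\}$. By minimality, in the link of $A\setminus\{4,5\}$ the cycle $K$ is a hole with centers $4$ and $5$.

In this link, delete all nodes outside $V(K)\cup\{4,5\}$ and contract $V(K)\setminus e$ to a node $3$. In the resulting minor, $123$ is a hole with centers $4$ and $5$, and $1245$ is not a clique. If $4$ and $5$ are nonadjacent, this minor is $F_4$. Otherwise, let $I$ be the set of $i\in\{1,2,3\}$ such that $\{i,4,5\}$ is a clique.

- If $|I|\le1$, the section on $4$, $5$ and two nodes of $\{1,2,3\}\setminus I$ is isomorphic to $F_3$.
- If $|I|=2$, the minor is isomorphic to $F_5$ or $F_6$.
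- If $|I|=3$, the link of $4$ has four pairwise adjacent nodes, and neither $123$ nor $125$ is a clique in it. It is isomorphic to $F_1$, $F_2$ or $F_3$.

Each case is a contradiction. ∎

**Proposition 4.** *A prime hypergraph with no forbidden minor is one of the following:*

1. *complete, meaning that $V$ is a clique;*
2. *a lifting $S*H$, where $H$ is a 2-connected series-parallel graph in which every cycle is chordless;*
3. *a lifting $S*\mathcal T_4$.*

*Proof.* **Case 1: $\mathcal G$ has a hole.** Fix a hole, and let $S$ be its set of centers. Call $U\subseteq V\setminus S$ *good* if $G[U]$ is 2-connected and every cycle of $G[U]$ is a hole whose set of centers is $S$. The node set of the fixed hole is good. Let $U$ be a maximal good set.

No clique inside $U$ has three nodes, and every edge of $G[U]$ lies on a cycle. By Lemma 3, the section on $S\cup U$ is $S*G[U]$. The graph $G[U]$ is series-parallel because $F_1$ is excluded. It therefore suffices to prove $V=S\cup U$. We use the following observation.

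> (†) Let $Z$ be a cycle of $G[U]$ and $Q$ a component of $G-(S\cup V(Z))$. Then $Q$ has at most two neighbors on $Z$. If $w\in Q\cap U$, then $Q$ has exactly two, and they are joined by a path of $G[U]$ through $w$ with interior in $Q$.

The first assertion is Lemma 2. For the second, 2-connectivity gives two paths in $G[U]$ from $w$ to $Z$ that share only $w$. Both stay in $Q$ until they first reach $Z$.

Suppose that $G-(S\cup U)$ has a component $W$, and let $N$ be its set of neighbors in $U$. We first show that $|N|\le2$. Suppose that $u,v,w\in N$ are distinct. Take a cycle $Z$ of $G[U]$ through $u$ and $v$, and let $Q\supseteq W$ be as in (†). The neighbors of $Q$ on $Z$ are exactly $u$ and $v$, so $w\in Q$. The path given by (†), together with an arc of $Z$, is a cycle of $G[U]$ on which $W$ has three neighbors. This contradicts (†).

If $N$ were a clique, the clique $S\cup N$ would separate $W$ from $U\setminus N$. Hence $N=\{u,v\}$ with $u,v$ nonadjacent. Let $P$ be a shortest $u$–$v$ path with interior in $W$, and put $U'=U\cup V(P)$. Then $G[U']=G[U]\cup P$ is 2-connected. We show that $U'$ is good, contrary to maximality.

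Every new cycle has the form $P\cup R$, where $R$ is a $u$–$v$ path of $G[U]$ with at least three nodes. Any chord $\{p,q\}$ of this cycle has both ends on $R$. Suppose that such a chord exists, and let $Z$ be the cycle formed by it and the subpath $R[p,q]$. The nodes of $P\cup R$ outside $Z$ lie in one component $Q$ of $G-(S\cup V(Z))$, whose neighbors on $Z$ are $p$ and $q$. Since $\{p,q\}\ne\{u,v\}$, the set $Q$ contains $u$ or $v$. The path given by (†), together with $R[p,q]$, is then a cycle of $G[U]$ with the chord $\{p,q\}$. This is impossible. Hence $P\cup R$ is chordless, and as its length is at least four, it is a hole.

Each node of $S$ is adjacent to all nodes of $R$, so by Lemma 2 it is a center of $P\cup R$. Conversely, let $t$ be a center of $P\cup R$. Two consecutive edges of $R$ lie on a common cycle $Z$ of $G[U]$, and $t$ has three neighbors on $Z$. Since $Z$ is chordless, $t\notin V(Z)$. Lemma 2 then gives $t\in S$. Thus $U'$ is good, which completes Case 1.

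**Case 2: $\mathcal G$ has no hole.** Then $G$ is chordal and all its triangles are cliques. A chordal graph that is not complete is disconnected by removing some set of pairwise adjacent nodes [10]. So if every set of pairwise adjacent nodes is a clique, primality implies that $\mathcal G$ is complete.

Otherwise, let $T$ be a minimal set of pairwise adjacent nodes that is not a clique. Then $|T|\ge4$, and the section on $T$ is $\mathcal T_{|T|}$. The link of a node in $\mathcal T_n$ is $\mathcal T_{n-1}$, and $\mathcal T_5$ is forbidden. Hence $|T|=4$.

Let $S$ be the set of nodes outside $T$ that are adjacent to all of $T$. For $t\in T$, the set $T\setminus\{t\}$ spans a hole of $\mathrm{lk}(\{t\})$. Since all triangles are cliques, each node of $S$ is adjacent in this link to the three nodes of the hole. Apply Lemmas 2 and 3 in the link, for each $t$. They show that $S$ together with any three nodes of $T$ is a clique. So the section on $S\cup T$ is $S*\mathcal T_4$.

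Suppose that $G-(S\cup T)$ has a component $W$. Each $t\in T$ has a neighbor in $W$, since otherwise the clique $S\cup(T\setminus\{t\})$ would separate $W$ from $t$. Choose $w_0\in W$ with the most neighbors in $T$. As $w_0\notin S$, it is nonadjacent to some $t\in T$. Let $w_0,\dots,w_k,t$ be a shortest path from $w_0$ to $t$ in $G[W\cup\{t\}]$.

Each neighbor of $w_0$ in $T$ is adjacent to both ends of this induced path. By chordality, it is adjacent to all nodes of the path. Thus $w_k$ has more neighbors in $T$ than $w_0$, a contradiction. Hence $V=S\cup T$. ∎

Combining these propositions gives our main result.

**Theorem 2.** *For a UGM hypergraph $\mathcal G$, the following are equivalent:*

1. $\mathrm{MP}^{\rm oc}(\mathcal G)=\mathrm{MP}(\mathcal G)$.
2. *None of $F_1,\dots,F_7$ is a minor of $\mathcal G$.*
3. *$\mathcal G$ is obtained by clique sums from liftings of series-parallel graphs and liftings of $\mathcal T_4$.*

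*Proof.* Propositions 2 and 3 show that statement 1 implies statement 2. Assume statement 2, and split $\mathcal G$ by clique sums until all pieces are prime. The pieces are sections, so Proposition 4 applies to them. Complete hypergraphs are liftings of the empty graph, so statement 3 follows. Proposition 1 shows that statement 3 implies statement 1. ∎

A lifted cycle of cliques is obtained from $\{\bar v\}*K$ by clique sums with complete hypergraphs, so it is an instance of statement 3. If $\mathcal G$ is a graph, only $F_1$ can occur as a minor, and we recover the series-parallel theorem.

**Corollary 1.** *Given $\mathcal C$, sharpness of $\mathcal G$ can be decided in time polynomial in $|V|$ and $|\mathcal C|$, with no bound on the clique sizes.*

*Proof.* Suppose that a clique $Y\subseteq C\in\mathcal C$ disconnects $G$. Some component $W$ of $G-Y$ avoids $C$, and it is then a component of $G-C$. So it suffices to examine each $C\in\mathcal C$ and each component $W$ of $G-C$, with neighbor set $N(W)\subseteq C$. If $W\cup N(W)\neq V$, we split $\mathcal G$ into its sections on $W\cup N(W)$ and $V\setminus W$, and recurse.

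Each split reduces the total number of nonadjacent pairs within pieces, so there are at most $|V|^2$ splits. From each prime piece, remove the nodes that lie in all its maximal cliques. By Proposition 4 and Theorem 2, $\mathcal G$ is sharp exactly when every remainder is a series-parallel graph or $\mathcal T_4$. ∎

### 2.5 The multi-clique relaxation

Let $3\le M\le\infty$. The multi-clique relaxation $\mathrm{MP}^{\rm Mcl}(\mathcal G)$ of [12] uses the clique functions and, for every lifted cycle of cliques of length $m\le M$, the functions (1) with hub $\{\bar v\}$ and cycle $v_1,\dots,v_m$. To decide when this smaller system suffices, we need a facet condition. When all sets of pairwise adjacent nodes are cliques, the condition also follows from the lifting results of [4].

**Lemma 4.** *Let $\mathcal G$ be any UGM hypergraph. If $K$ is a hole of $\mathrm{lk}(S)$ with no center in $\mathrm{lk}(S)$, then the function (1) defines a facet of $\mathrm{MP}(\mathcal G)$.*

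*Proof.* Let $f\in\mathcal L(\mathcal G)$ vanish wherever $g$ does. We show that $f$ is a multiple of $g$. Complementing variables preserves $\mathcal L(\mathcal G)$, so assume that $s$ is the all-ones vector. Then every monomial of $f$ contains $S$, and
$$
f=x^S\sum_{A\subseteq V\setminus(S\cup V(K))}x^Af_A(x_{V(K)}).
$$
Since $K$ is a hole of the link, each $f_A$ lies in $\mathcal L(K)$. It also vanishes at the zeros of $c_{K,D}$. By Theorem 1, $f_A=\lambda_Ac_{K,D}$ for some scalar $\lambda_A$. If $\lambda_A\ne0$, then $S\cup A\cup e$ is a clique for all $e\in K$. Every node of $A$ would then be a center, so $A=\emptyset$. ∎

**Theorem 3.** *We have $\mathrm{MP}^{\rm Mcl}(\mathcal G)=\mathrm{MP}(\mathcal G)$ if and only if $\mathcal G$ is obtained by clique sums from complete hypergraphs, copies of $\mathcal T_4$, and liftings $\{\bar v\}*H$, where $H$ is a series-parallel graph whose cycles are all chordless and of length at most $M$.*

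*Proof.* Consider a decomposition of $\mathcal G$ into pieces. In a piece $S*H$ with $H$ a graph, each chordless cycle $K$ of $H$ gives a pair $(S,K)$. In a piece $S*\mathcal T_4$, each node $t$ of $\mathcal T_4$ gives a pair $(S\cup\{t\},K)$, where $K$ is the triangle opposite $t$.

Every such pair satisfies the hypothesis of Lemma 4. Indeed, $K$ is a hole of the link and has no center inside the piece. For a node outside the piece, consider the clique sum that separates it from the piece. This shows that its neighbors in the piece form a clique. The union of the hub and $V(K)$ is not a clique, so this node is not a center either.

Suppose that $\mathrm{MP}^{\rm Mcl}(\mathcal G)=\mathrm{MP}(\mathcal G)$. Then $\mathcal G$ is sharp, and its prime pieces are as in Proposition 4. The functions (1) of the pairs above define facets. Each is therefore a positive multiple of a function in the multi-clique system. By (B1) and (B2), a basic function determines its hub and $V(K)$. Hence each pair has a one-node hub and $|K|\le M$, and the pieces have the stated form.

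Conversely, assume the stated decomposition. By Theorem 2, $\mathcal G$ has no forbidden minor. By the proof of Proposition 1, $\mathcal L_+(\mathcal G)$ is generated by clique functions and the functions (1) of the pairs above. Each pair has the form $(\{\bar v\},K)$, where $K$ is a cycle $v_1,\dots,v_m$ with $m\le M$.

Choose $C_i\in\mathcal C$ containing $\{\bar v,v_{i-1},v_i\}$. Since $K$ is a hole of the link, $C_i\cap V(K)=\{v_{i-1},v_i\}$. A node outside $V(K)\cup\{\bar v\}$ lying in two of the $C_i$ would have at least three neighbors on $K$ in the link. By Lemma 2 it would be a center, which is impossible. So $C_1,\dots,C_m$ is a lifted cycle of cliques, and the required inequalities belong to the multi-clique system. ∎

## 3 First application: image restoration

In the image model of [12], the nodes are the pixels of an $l\times h$ grid and $\mathcal C$ consists of the $2\times2$ patches. Denote this hypergraph by $\mathcal G_{l,h}$, where $2\le l\le h$. We write $a_j,b_j,c_j$ for the pixels of column $j$ in the first three rows.

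**Proposition 5.** *The hypergraph $\mathcal G_{l,h}$ is sharp if and only if $l=2$ or $l=h=3$.*

*Proof.* The hypergraph $\mathcal G_{2,h}$ is obtained from its patches by clique sums, and $\mathcal G_{3,3}$ is a lifted cycle of cliques. In all other cases, $b_1,a_2,a_3,b_4,c_3,c_2$ is a hole. The node $b_2$ has five neighbors on it but is not adjacent to $b_4$. By Lemma 2, there is a forbidden minor. ∎

Wider images therefore require new inequalities. We obtain them by letting the hub change along the cycle.

### 3.1 Cycles with moving hubs

Let $H$ be the graph of a polygon triangulated by noncrossing diagonals, and let $\Delta$ be its set of triangles. Joining two triangles when they share a diagonal makes $\Delta$ a tree. Let $K$ be any set of sides of the polygon.

Give each $\tau\in\Delta$ a hub $S_\tau$ disjoint from $V(H)$. We require that, for each hub node $w$, the triangles with $w\in S_\tau$ form a subtree. The associated *cycle with moving hubs* $\mathcal G$ has as cliques the subsets of the sets $S_\tau\cup p$, where $p$ is a single node of $\tau$ or an edge of $K$ contained in $\tau$. If $K$ contains all sides and every hub equals $\{\bar v\}$, then $\mathcal G=\{\bar v\}*K$.

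Consider functions of the three variables $x_\tau$. An *edge function* is a function $[x_e=a]$, where $e$ is an edge of $\tau$ and $a\in\{0,1\}^e$. A *triangle function* is the indicator of two complementary points of $\{0,1\}^\tau$. A function is *elementary* if it is a triangle function, or a possibly empty sum of edge functions on distinct edges. For a quadratic $q$, let $q[e]$ be the coefficient of $x^e$. Elementary functions are nonnegative quadratics with $q[e]\in\{0,\pm1\}$.

A family $q=(q_{\tau,s})$ of quadratics in $x_\tau$, indexed by $\tau\in\Delta$ and $s\in\{0,1\}^{S_\tau}$, is *balanced* if:

- $q_{\tau,s}[e]=0$ for every side $e\subset\tau$ of the polygon that is not in $K$;
- $q_{\tau,s}[e]=-q_{\tau',s'}[e]$ whenever $e=\tau\cap\tau'$ is a diagonal and $s,s'$ agree on $S_\tau\cap S_{\tau'}$.

For any family of quadratics, define
$$
f_q=\sum_{\tau\in\Delta}\ \sum_{s\in\{0,1\}^{S_\tau}}[x_{S_\tau}=s]\,q_{\tau,s}(x_\tau). \tag{2}
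$$
An edge $e$ of $H$ outside $K$ is not a clique. The terms of $f_q$ divisible by $x^e$ add up to $x^e\sum_{\tau\supset e}q_{\tau,x_{S_\tau}}[e]$. All terms divisible by no such $x^e$ are supported on cliques. Therefore
$$
f_q\in\mathcal L(\mathcal G)\quad\Longleftrightarrow\quad q\text{ is balanced}. \tag{3}
$$

The next lemma is a level-set decomposition, in the spirit of the Lovász extension and its bisubmodular analogue [11].

**Lemma 5.** *Every nonnegative quadratic $q$ on $\{0,1\}^\tau$ can be written as $q=r+\int_0^\infty q^\theta\,d\theta$. Here $r$ is a conic combination of $1$, $x_v$ and $1-x_v$ for $v\in\tau$. Each $q^\theta$ is elementary, the map $\theta\mapsto q^\theta$ is piecewise constant and eventually zero, and for each edge $e$,*
$$
q^\theta[e]=\mathrm{sgn}(q[e])\cdot\big[\theta<|q[e]|\big]. \tag{4}
$$

*Proof.* By Theorem 1, $q$ is the sum of such an $r$ and a conic combination of edge functions and triangle functions. Choose a representation that minimizes the total weight of the edge functions plus three times the total weight of the triangle functions.

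We claim that no two functions of positive weight have opposite coefficients on an edge. Up to permuting and complementing the three variables $x,y,w$, such a pair is the left-hand side of one of the identities
$$
\begin{aligned}
xy+x(1-y)&=x,\\
[x=y=w]+x(1-y)&=xw+(1-y)(1-w),\\
[x=y=w]+[x=y\ne w]&=xy+(1-x)(1-y).
\end{aligned}
$$
Moving a small weight from the left-hand side to the right-hand side would decrease the objective. This proves the claim.

Two distinct triangle functions have opposite coefficients on some edge, so at most one is used. Let $t\ge0$ be its weight. By the claim, the edge functions used on $e$ have coefficient $\mathrm{sgn}(q[e])$ and total weight $|q[e]|-t$. Partition the interval $[t,|q[e]|)$ into half-open intervals, one for each of these functions, with lengths equal to their weights.

For $\theta<t$, let $q^\theta$ be the triangle function. For $\theta\ge t$, let $q^\theta$ be the sum of the edge functions whose intervals contain $\theta$. These functions have the required properties. ∎

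**Theorem 4.** *Let $\mathcal G$ be a cycle with moving hubs. Then $\mathrm{MP}(\mathcal G)$ is defined by the clique inequalities and the finitely many inequalities*
$$
\ell_{f_q}(z)\ge0,\qquad q\text{ a balanced family of elementary functions}. \tag{5}
$$

*Proof.* Validity follows from (3). Conversely, let $f\in\mathcal L_+(\mathcal G)$. Each clique lies in some $S_\tau\cup\tau$, so $f=\sum_\tau f_\tau$, where $f_\tau$ depends only on the variables in $S_\tau\cup\tau$.

For each node $v$, the triangles with $v\in S_\tau\cup\tau$ form a subtree of $\Delta$. Hence every variable that a leaf shares with the rest of the tree also belongs to its neighbor. Apply Lemma 1 to a leaf, absorb $\mu$ into the term of its neighbor, and continue with the remaining tree. We may thus assume that every $f_\tau$ is nonnegative.

A monomial divisible by $x^\tau$ does not occur in $f$, nor in $f_{\tau'}$ for $\tau'\ne\tau$. So it does not occur in $f_\tau$ either. The functions $q_{\tau,s}=f_\tau(s,\cdot)$ are therefore nonnegative quadratics with $f=f_q$. By (3), the family $q$ is balanced.

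Apply Lemma 5 to each $q_{\tau,s}$. For fixed $\theta$, the right-hand side of (4) is an odd function of $q[e]$. Hence the family $q^\theta=(q^\theta_{\tau,s})$ is again balanced, and
$$
f=\sum_{\tau,s}[x_{S_\tau}=s]\,r_{\tau,s}+\int_0^\infty f_{q^\theta}\,d\theta .
$$
The sum is a conic combination of clique functions, because $S_\tau\cup\{v\}$ is a clique for $v\in\tau$. The integral is a finite conic combination of the functions in (5). ∎

### 3.2 Images with three rows

**Corollary 2.** *For every $h\ge3$, the polytope $\mathrm{MP}(\mathcal G_{3,h})$ is defined by the clique inequalities and inequalities (5).*

*Proof.* Triangulate the polygon $a_1,\dots,a_h,c_h,\dots,c_1$ by the triangles $\{a_j,c_j,a_{j+1}\}$ and $\{c_j,a_{j+1},c_{j+1}\}$, for $1\le j<h$. Give both triangles the hub $\{b_j,b_{j+1}\}$. Let $K$ consist of the sides $\{a_j,a_{j+1}\}$ and $\{c_j,c_{j+1}\}$. The tree $\Delta$ is a path, and each $b_j$ lies in the hubs of consecutive triangles. The maximal cliques of this cycle with moving hubs are exactly the $2\times2$ patches, so Theorem 4 applies. ∎

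These hypergraphs have bounded treewidth, so compact extended formulations for them are known [3]. Corollary 2 gives a description that uses only the variables of the clique relaxation. By Proposition 5, for every $h\ge4$ it contains inequalities that are not implied by $\mathrm{MP}^{\rm oc}(\mathcal G_{3,h})$.

## 4 Second application: decoding error-correcting codes

In the decoding problem, the bits in each $C\in\mathcal C$ must have even parity. Let $\mathrm{MP}^e(\mathcal G)$ be the convex hull of the vertices of $\mathrm{MP}(\mathcal G)$ that satisfy these constraints. In [12], this polytope is described when $\mathcal C$ has the running intersection property. Such hypergraphs are obtained by clique sums from complete hypergraphs, so the following statement extends that result.

**Proposition 6.** *If $\mathcal G$ has no forbidden minor, then*
$$
\mathrm{MP}^e(\mathcal G)=\Big\{z\in\mathrm{MP}^{\rm oc}(\mathcal G):\sum_{\emptyset\ne p\subseteq C}(-2)^{|p|-1}z_p=0\ \ \forall C\in\mathcal C\Big\}.
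$$

*Proof.* The displayed sum is the linearization of $\frac12\big(1-\prod_{v\in C}(1-2x_v)\big)$, the indicator that $x_C$ has odd parity. This function is nonnegative. The equations therefore define the face of $\mathrm{MP}(\mathcal G)$ whose vertices satisfy all parity constraints. Now apply Theorem 2. ∎

We claim only sufficiency here, since a relaxation can be exact on a face without being sharp.
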